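# Universal Set Cover: Vertex Cover Is the Only Obstruction, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal set cover assigns every element to a set before it is known which elements must be covered. Its stretch is the worst ratio, over all subsets of the elements, of the cost of the assigned sets to the optimal cost. Jia, Lin, Noubir, Rajaraman and Sundaram showed that a vertex cover instance with $n$ elements can force stretch $\Omega(\sqrt n)$. We prove that, up to logarithmic factors, vertex cover is the only obstruction.

Consider any weighted instance with $n$ elements and $m$ sets. Let $v\ge1$ bound the optimal stretch of every vertex cover instance obtained from it by deleting sets and elements. We find, in randomized polynomial time, a single assignment of stretch $O(v\cdot\min\{\log(2v)\log m,\ \log^2 n\})$. The first bound is tight up to the factor $\log(2v)$. The proof shows more generally that a measure of pairwise overlap determines the optimal stretch of every instance, up to a square and logarithmic factors.

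For unit costs, we obtain stretch $O(\log m)$ for covering and hitting problems on pseudo-disks, which is optimal. We also obtain sparse partitions of minor-free graphs with optimal diameter and, for a fixed excluded minor, logarithmic overlap. A separate argument gives stretch $4\sqrt n$ for every weighted instance, closing the gap left by Jia et al.

## 1 Introduction

Suppose that each sensor in a field is permanently tuned to one base station within range, and that a station must be powered whenever one of its sensors is awake. Different sensors wake up each day. Can the tuning be chosen so that, on every possible day, the number of powered stations is close to the minimum needed that day?

This is the universal set cover problem (USC) of Jia, Lin, Noubir, Rajaraman and Sundaram [15]. They proposed a general framework for solutions that must serve all subinstances at once, and asked which problems admit good solutions of this kind. For tours and rooted Steiner trees they achieved polylogarithmic stretch. For set cover they proved a lower bound of $\Omega(\sqrt n)$, and one of their proofs is very simple. In a dense graph, however the edges choose their endpoints, some vertex sees many of its edges choose the other end.

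Two edges of a graph share at most one endpoint, and each edge has only two options. General set systems allow far more intricate patterns, so one might expect many other ways for a universal solution to fail. We show that these add only logarithmic factors. In particular, if the ranges of the stations are disks of arbitrary radii, a single tuning is within a logarithmic factor of optimal on every day.

### 1.1 Our results

Instances have $n\ge2$ elements and $m\ge2$ sets. Costs are arbitrary unless stated otherwise, and logarithms are to base 2.

- **Vertex cover is the only obstruction.** Suppose that every vertex cover instance obtained by deleting sets and elements has optimal stretch at most $v$, where $v\ge1$. Then an assignment of stretch $O(v\cdot\min\{\log(2v)\log m,\log^2n\})$ exists and can be found in randomized polynomial time. Hence a class closed under these deletions has polylogarithmic stretch exactly when its vertex cover instances do. There are instances that require stretch $\Omega(v\log m)$. See Section 4.

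- **A criterion for individual instances.** In Section 3 we define the *overlap constant* $\gamma$, which measures how cheaply one can cover the intersection of two random sets. The optimal stretch lies between $\sqrt\gamma$ and $O(\gamma\log(2\gamma)\log m)$. For random assignments it lies between $\sqrt\gamma$ and $O(\gamma\log\min\{m,n\})$, and both of these ends are attained up to constants. See Section 4.

- **Geometry and graphs.** With unit costs, stretch $O(\log\min\{m,n\})$ is achievable for covering points by pseudo-disks, hitting pseudo-disks by points, and dominating set in pseudo-disk graphs. This is optimal for the first two problems. Every edge-weighted $K_h$-minor-free graph on a vertex set $V$ has a $(2,O(h\log^{3/2}h\log|V|))$-partition scheme in the sense of [15], and the constant 2 cannot be lowered. See Section 5.

- **The worst case.** Every instance has an assignment of stretch at most $4\sqrt n$. This improves the bound $O(\sqrt{n\log n})$ of [15], matches its lower bound, and answers the main open question of Ezra et al. [11]. See Section 6.

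### 1.2 Related work

Much of the work on USC after [15] avoids the polynomial lower bound by assuming that requests are random [1, 13]. We keep adversarial requests and examine the set system. Ezra et al. [11] showed that the greedy algorithm of [15] can have stretch $\Omega(\sqrt{n\log n})$, and obtained $O(\sqrt n)$ for two special families.

A universal assignment is also an online algorithm with no memory. General online set cover has ratio $O(\log m\log n)$ [2]. Even and Smorodinsky [10] obtained ratio $O(\log m)$ for hitting intervals, halfplanes and unit disks, and De, Singh and Tóth [9] treated disks of bounded radii. Their rules, based on vertex rankings, are close to universal assignments. The online ratio $O(\log m)$ for hitting arbitrary disks appears in the work of Bhore, Gupta and Kumar [3] and of Zhou, Cao and Zhang [22]. The latter works directly with hereditary sparsity of Delaunay graphs, a condition also used in conflict-free coloring [14]. These papers are the closest to our geometric results. We do not improve their online ratio. We show that, for unit costs, one fixed table attains it on all request sets simultaneously.

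Our proofs draw on several known ideas. Lemma 4 is a weighted sampling argument in the style of Clarkson and Shor [7]. Lemma 5 is a relative of the theorems on linear-size $\varepsilon$-nets [4, 19]. The shrinking hierarchy of covers recalls the landmarks of Thorup and Zwick [21] and the two-hop spanners of Chan and Huang [5]. Multiplicative reweighting to control the worst set goes back to Chazelle and Welzl [6] and appears in Matoušek's shallow partition theorem [18]. We use it with sleeping experts [12].

## 2 A framework for obstructions

**Definition 1 (USC [15]).** *An instance $\mathcal I=\langle U,\mathcal C,c\rangle$ has a ground set $U$, an indexed family $\mathcal C$ of subsets covering $U$, and a positive rational cost $c_A$ for each $A\in\mathcal C$. An* assignment *is a map $f:U\to\mathcal C$ with $e\in f(e)$. Its* stretch *is the maximum of $c(f(S))/\mathrm{Opt}(S)$ over nonempty $S\subseteq U$. Here $c(f(S))$ is the total cost of the distinct sets assigned to elements of $S$, and $\mathrm{Opt}(S)$ is the least cost of a cover of $S$.*

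Let $\mathrm{str}(\mathcal I)$ be the minimum stretch. Let $\mathrm{rstr}(\mathcal I)$ be the minimum over distributions on assignments, with $\mathbb E\,c(f(S))$ in the numerator. Then $1\le\mathrm{rstr}\le\mathrm{str}$.

The *load* of $B\in\mathcal C$ is $c(f(B))/c_B$. The following observation is from [15].

**Lemma 1.** *The stretch of an assignment is its maximum load. The stretch of a distribution is its maximum expected load.*

**Proof:** Since $\mathrm{Opt}(B)\le c_B$, the stretch is at least each load. Conversely, if $B_1,\dots,B_k$ is an optimal cover of $S$, then $c(f(S))\le\sum_i c(f(B_i))$, which is at most the maximum load times $\mathrm{Opt}(S)$. Both arguments also hold in expectation. □

An *induced instance* of $\mathcal I$ is obtained by deleting sets and elements so that all remaining elements are still covered. A *vertex cover instance* is one in which each element lies in exactly two sets. Let $\mathrm{her}(\mathcal I)$ be the largest value of $\mathrm{str}$ on an induced instance. Let $\mathrm{vc}(\mathcal I)$ be the largest value on an induced vertex cover instance, or 1 if there is none.

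We measure families of sets by their *squared* costs. For $Z\subseteq\mathcal C$ and $\lambda\in\mathbb R_{\ge0}^{\mathcal C}$, define the *volumes*
$$\mathrm{vol}(Z)=\sum_{A\in Z}c_A^2,\qquad \mathrm{vol}(\lambda)=\sum_{A\in\mathcal C}\lambda_Ac_A^2 .$$

**Definition 2 (Delaunay density).** *The* Delaunay graph *$\mathrm{Del}(Z)$ has vertex set $Z$. Two sets are adjacent if some element lies in both and in no other member of $Z$. The* density *$\delta=\delta(\mathcal I)$ is the least number $\delta\ge1$ such that*
$$\sum_{AB\in\mathrm{Del}(Z)}c_Ac_B\le\delta\,\mathrm{vol}(Z)\qquad\text{for all }Z\subseteq\mathcal C .$$

For unit costs this says that $\mathrm{Del}(Z)$ has at most $\delta|Z|$ edges. Passing to an induced instance cannot increase $\delta$.

**Lemma 2.** $\delta\le\mathrm{vc}(\mathcal I)\le2\delta+1$.

**Proof:** For the lower bound, assume $\delta>1$ and let a nonempty $Z$ attain equality in Definition 2. Keep $Z$ and one witnessing element for each edge of $\mathrm{Del}(Z)$. An edge $AB$ assigned to $A$ contributes $c_A$ to $c(f(B))$, and different edges at $B$ have different other endpoints. So every assignment satisfies
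$$\sum_{B\in Z}c_B\,c(f(B))\ge\sum_{AB\in\mathrm{Del}(Z)}c_Ac_B=\delta\,\mathrm{vol}(Z).$$
Some load is therefore at least $\delta$.

For the upper bound, let $G$ be the graph of an induced vertex cover instance. For every nonempty vertex subset $Z'$ we have $G[Z']\subseteq\mathrm{Del}(Z')$. By averaging, some $B\in Z'$ has neighbors in $Z'$ of total cost at most $2\delta c_B$. Repeatedly remove such a vertex, assigning its remaining edges to their other endpoints. Then $f(B)$ contains only $B$ and neighbors removed after $B$, so the load is at most $2\delta+1$. □

## 3 Sparse overlaps

For $Y\subseteq\mathcal C$, write $A\sim_YB$ if $A\cap B$ contains an element not covered by $Y$. We allow $A=B$. Summing over ordered pairs, put
$$Q_Y(\lambda)=\sum_{A\sim_YB}\lambda_A\lambda_B\,c_Ac_B .$$

**Definition 3 (Overlap constant).** *The* overlap constant *$\gamma=\gamma(\mathcal I)$ is the least number $\gamma\ge1$ such that, for every $\lambda\in\mathbb R_{\ge0}^{\mathcal C}$, some $Y\subseteq\mathcal C$ satisfies*
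$$\mathrm{vol}(Y)\le\mathrm{vol}(\lambda)\qquad\text{and}\qquad Q_Y(\lambda)\le\gamma\,\mathrm{vol}(\lambda).\tag{1}$$

For unit costs the definition reads as follows. Given any distribution on sets and any $s>0$, there are at most $s$ fixed sets that cover the intersection of two independent samples with probability at least $1-\gamma/s$.

### 3.1 Two bounds on the overlap constant

**Lemma 3.** $\gamma\le\mathrm{rstr}(\mathcal I)^2$.

**Proof:** Let $R=\mathrm{rstr}(\mathcal I)$ and fix $\lambda$. By Lemma 1 and averaging, some assignment $f$ has $\sum_B\lambda_Bc_B\,c(f(B))\le R\,\mathrm{vol}(\lambda)$. For $P\in\mathcal C$ let
$$q_P=\sum_{B:\,P\in f(B)}\lambda_Bc_B,$$
so that $\sum_Pc_Pq_P\le R\,\mathrm{vol}(\lambda)$. Take $Y=\{P:q_P\ge Rc_P\}$. Then $\mathrm{vol}(Y)\le\sum_Pc_Pq_P/R\le\mathrm{vol}(\lambda)$.

If an element $e$ witnesses $A\sim_YB$, then $f(e)$ lies outside $Y$ and belongs to both $f(A)$ and $f(B)$. Hence
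$$Q_Y(\lambda)\le\sum_{P\notin Y}q_P^2\le R\sum_Pc_Pq_P\le R^2\,\mathrm{vol}(\lambda).\qquad\square$$

**Lemma 4.** *$\gamma\le27\delta$. Moreover, given $\lambda$, one can sample a family that satisfies (1), with $27\delta$ in place of $\gamma$, with probability at least $1/3$.*

**Proof:** Let $\nu=\lambda/3$. Put each set $A$ in $Y$ independently with probability $p_A=\nu_A/(1+\nu_A)$. Then $\nu_A(1-p_A)=p_A$ and $\mathbb E\,\mathrm{vol}(Y)\le\mathrm{vol}(\nu)$.

For $A\ne B$, let $E_{AB}$ be the event that some element of $A\cap B$ lies in no member of $Y\setminus\{A,B\}$. This event is independent of the choices made for $A$ and $B$. We have $A\sim_YB$ exactly when $E_{AB}$ holds and neither set is chosen. We have $AB\in\mathrm{Del}(Y)$ exactly when $E_{AB}$ holds and both are chosen. Therefore
$$\nu_A\nu_B\Pr[A\sim_YB]=\Pr[AB\in\mathrm{Del}(Y)].$$
On the diagonal, $\nu_A^2\Pr[A\sim_YA]\le\nu_A^2(1-p_A)\le\nu_A$. Thus
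$$\mathbb E\,Q_Y(\nu)\le2\delta\,\mathbb E\,\mathrm{vol}(Y)+\mathrm{vol}(\nu)\le3\delta\,\mathrm{vol}(\nu).$$
By Markov's inequality, with probability at least $1/3$ we have both $\mathrm{vol}(Y)\le3\,\mathrm{vol}(\nu)$ and $Q_Y(\nu)\le9\delta\,\mathrm{vol}(\nu)$. Substituting $\nu=\lambda/3$ gives the claim. □

### 3.2 Rounding fractional covers

For $\mu\in\mathbb R^{\mathcal C}_{\ge0}$ write $\mu(e)=\sum_{A\ni e}\mu_A$. Throughout, let
$$\kappa=\min\{\gamma,\lceil\log 2n\rceil\}.$$

**Lemma 5.** *For every $\mu\ge0$ there is a family $Y$ with $\mathrm{vol}(Y)\le16\kappa\,\mathrm{vol}(\mu)$ that covers every element $e$ with $\mu(e)\ge1$.*

**Proof:** We first prove the bound $16\gamma\,\mathrm{vol}(\mu)$. Suppose that $\mu(e)\ge1$ for all $e$ in a set $W$. Applying (1) to $8\gamma\mu$ gives a family $Y'$ with
$$\mathrm{vol}(Y')\le8\gamma\,\mathrm{vol}(\mu),\qquad Q_{Y'}(\mu)\le\mathrm{vol}(\mu)/8 .$$
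Let $W'$ be the part of $W$ not covered by $Y'$.

For $e\in W'$, call a set $A\ni e$ *low for $e$* if the sets $B\ni e$ with $c_B\ge c_A$ have total $\mu$-weight at least $1/2$. The sets containing $e$ that are not low have total weight less than $1/2$, as one sees by applying the definition to the cheapest of them. So the low sets have total weight at least $1/2$.

Let $\mathcal L$ consist of the sets that are low for some $e\in W'$. Each $A\in\mathcal L$ satisfies $\sum_{B:\,B\sim_{Y'}A}\mu_Bc_B\ge c_A/2$. Hence
$$\sum_{A\in\mathcal L}\mu_Ac_A^2\le2Q_{Y'}(\mu)\le\mathrm{vol}(\mu)/4 .$$
Let $\mu'$ equal $2\mu$ on $\mathcal L$ and zero elsewhere. Then $\mu'(e)\ge1$ on $W'$ and $\mathrm{vol}(\mu')\le\mathrm{vol}(\mu)/2$.

Repeat with $(W',\mu')$. Once the volume falls below $\min_Ac_A^2$, no element can remain. The volumes of the chosen families sum to at most $16\gamma\,\mathrm{vol}(\mu)$.

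For the other bound, let $b=\lceil\ln3n\rceil$ and choose each $A$ independently with probability $\min\{1,b\mu_A\}$. An element with $\mu(e)\ge1$ is missed with probability at most $1/(3n)$. So with probability at least $1/3$, all such elements are covered and the volume is at most $3b\,\mathrm{vol}(\mu)$. Finally, $3b\le16\lceil\log2n\rceil$. □

## 4 Universal set cover

### 4.1 The upper bound

The algorithm builds families $Z_0,Z_1,\dots$ under geometrically decreasing volume budgets. An element is assigned just before the first family that fails to cover it. To account for one step, define the *exposure* of a set $B$ by
$$X_{Z,Y}(B)=\frac1{c_B}\sum_{A\in Z:\ A\sim_YB}c_A .$$
This bounds the load that $B$ receives when elements missed by $Y$ are assigned to members of $Z$. It depends on $Y$ only through its union, and can only decrease as that union grows.

Set
$$N=\min\{m,n\},\qquad M=2048\gamma\kappa,\qquad L=\lceil\log(2048\kappa)\rceil,\qquad\Delta=256\gamma L .$$
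To *prune* a family is to replace it by a minimal subfamily with the same union. Every member of a pruned family has a private element, so there are at most $N$ members.

Given a budget $t$, call $B$ *light* if $c_B^2\le t/(4N)$, *heavy* if $c_B^2\ge Nt$, and *active* otherwise. The subroutine COARSEN is supplied by Lemma 8 below.

> **Algorithm 1** HALVE
>
> 1. *Initialization.* Prune $\mathcal C$ to obtain $Z_0$. Let $t_j=2^{-j}\mathrm{vol}(Z_0)$. Set $w(B)=1$ for all $B$, and $j=0$.
> 2. *Levels.* While $Z_j\ne\emptyset$:
>    - a. Classify the sets using the budget $t_j$. Let $\omega$ be the distribution proportional to $w$ on the active sets, or any distribution if no set is active.
>    - b. Let $Y=\text{COARSEN}(Z_j,t_j,\omega)$. Let $Y'$ be a pruning of the family of light sets. Prune $Y\cup Y'$ to obtain $Z_{j+1}$.
>    - c. Put $X_j=X_{Z_j,Z_{j+1}}$. For each active $B$, multiply $w(B)$ by $\frac13\,2^{\lceil X_j(B)/\Delta\rceil}$. Increase $j$ by one.
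> 3. *Output.* For each $e$, take the least $j$ such that $Z_{j+1}$ does not cover $e$. Assign $e$ to any member of $Z_j$ containing it.

**Theorem 1.** *Every instance satisfies*
$$\sqrt\gamma\le\mathrm{rstr}(\mathcal I)\le O(\gamma\log N),$$
*and HALVE returns an assignment of stretch*
$$O\bigl(\gamma\cdot\min\{\log(2\kappa)\log m,\ \kappa\log N\}\bigr).$$

We control one level in three steps: on average, in the worst case, and then in exponential moment. In the next three lemmas, fix $t>0$ and a family $Z$ with $\mathrm{vol}(Z)\le t$, and write $X_Y$ for $X_{Z,Y}$.

**Lemma 6.** *For every distribution $\omega$ on $\mathcal C$ and every $x>0$, there is a family $Y$ with $\mathrm{vol}(Y)\le4\gamma t/x$ and $\sum_B\omega_BX_Y(B)\le x$.*

**Proof:** Let $s=2\gamma t/x$ and
$$\lambda_B=\frac{s\,\omega_B}{c_B^2}+\frac st\,\mathbf 1[B\in Z].$$
Then $\mathrm{vol}(\lambda)\le2s$. Take $Y$ from (1), so that $\mathrm{vol}(Y)\le 2s$. For $A\in Z$ we have $\lambda_A\lambda_B\ge s^2\omega_B/(tc_B^2)$. Therefore
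$$\frac{s^2}{t}\sum_B\omega_BX_Y(B)\le Q_Y(\lambda)\le2\gamma s,$$
and the sum is at most $2\gamma t/s=x$. □

**Lemma 7.** *There is a family $Y$ with $\mathrm{vol}(Y)\le t/8$ and $X_Y(B)\le M$ for every $B$.*

**Proof:** For $\mu\ge0$ define
$$F_B(\mu)=\frac1{c_B}\sum_{A\in Z}c_A\max_{e\in A\cap B}\,(1-\mu(e))_+ ,$$
where an empty maximum is zero. Each $F_B$ is convex and continuous. If $\mu$ is the indicator vector of a family $Y$, then $F_B(\mu)=X_Y(B)$.

Let $K=\{\mu\ge0:\mathrm{vol}(\mu)\le8\gamma t/M\}$, which is compact and convex. By Lemma 6 with $x=M/2$, for every distribution $\omega$ some $\mu\in K$ has $\sum_B\omega_BF_B(\mu)\le M/2$. By the minimax theorem, a single $\mu\in K$ satisfies $F_B(\mu)\le M/2$ for all $B$.

Apply Lemma 5 to $2\mu$. The resulting family $Y$ has volume at most $256\gamma\kappa t/M=t/8$. Every element it misses has $\mu(e)<1/2$. Hence $X_Y(B)\le2F_B(\mu)\le M$. □

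Lemma 7 loses a factor $\kappa$ against the average. The next lemma reduces the loss to $O(\log 2\kappa)$. The point is that the larger an exposure is, the cheaper it is to halve the weight of the sets that suffer it.

**Lemma 8 (COARSEN).** *For every distribution $\omega$ there is a family $Y$ such that $\mathrm{vol}(Y)\le t/4$, $X_Y(B)\le M$ for every $B$, and*
$$\sum_B\omega_B\,2^{\lceil X_Y(B)/\Delta\rceil}\le3 .$$

**Proof:** Start with the family $Y$ of Lemma 7. For each $i=0,\dots,L-1$, let $x_i=2^i\Delta$ and perform the following step $2^{i+2}$ times. Let $H=\{B:X_Y(B)>x_i\}$. If $\omega(H)>0$, apply Lemma 6 to $\omega$ conditioned on $H$, with $x=x_i/2$, and add the resulting family to $Y$.

Exposures never increase, so by Markov's inequality each step at least halves $\omega(H)$. The final family therefore satisfies
$$\omega\{B:X_Y(B)>x_i\}\le2^{-2^{i+2}}\qquad(0\le i<L).$$

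A step at threshold $x_i$ adds volume at most $8\gamma t/x_i$. The total added volume is at most
$$\sum_{i<L}2^{i+2}\,\frac{8\gamma t}{2^i\Delta}=\frac{32\gamma tL}{\Delta}=\frac t8 .$$

Since $M\le2^L\Delta$, every exposure is either at most $\Delta$ or lies in an interval $(x_i,2x_i]$ with $i<L$. Hence
$$\sum_B\omega_B\,2^{\lceil X_Y(B)/\Delta\rceil}\le2+\sum_{i\ge0}2^{2^{i+1}}\,2^{-2^{i+2}}\le3.\qquad\square$$

**Proof of Theorem 1:** The lower bound is Lemma 3.

In step 2b, both $Y$ and $Y'$ have volume at most $t_j/4$. By induction, $\mathrm{vol}(Z_j)\le t_j$ for all $j$. The loop therefore ends by the time $t_j<\min_Ac_A^2$. Since $Z_0$ covers $U$, step 3 is well defined.

If $e\in B$ is assigned at level $j$, then $f(e)\in Z_j$ and $f(e)\sim_{Z_{j+1}}B$. So the load of $B$ is at most $\sum_jX_j(B)$. We split this sum according to the status of $B$.

*Light levels.* Here $Z_{j+1}$ covers all of $B$, so $X_j(B)=0$.

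*Heavy levels.* By Cauchy–Schwarz, $X_j(B)\le c(Z_j)/c_B\le\sqrt{Nt_j}/c_B$. This bound is at most 1 at the first heavy level and falls by a factor $\sqrt2$ at each later one. These levels contribute less than 4.

*Active levels.* Here $c_B^2/N<t_j<4Nc_B^2$, so there are at most $a=\lceil\log(4N^2)\rceil$ such levels. They contribute at most $aM$.

For a second bound on the active levels, note that by Lemma 8, step 2c never increases the total weight. So the final weight of $B$ is at most $m$. Taking logarithms gives
$$\sum_{j:\ B\text{ active}}X_j(B)\le\Delta(\log m+a\log3).$$

Every load is thus at most $4+\min\{\Delta(\log m+a\log3),\ aM\}$. Lemma 1 gives the stated stretch.

For random assignments, apply Lemma 6 with $x=16\gamma$, followed by the minimax theorem for finite games. This gives a distribution on families $Y$ of volume at most $t_j/4$ with $\mathbb E\,X_{Z_j,Y}(B)\le16\gamma$ for every $B$. Use it in place of COARSEN. The status of a set at a level does not depend on the random choices, so every expected load is at most $4+16\gamma a$. □

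Combining Theorem 1 with Lemmas 2 and 4 gives our main result.

**Theorem 2.** *Every instance satisfies*
$$\delta\le\mathrm{vc}(\mathcal I)\le\mathrm{her}(\mathcal I)\le O\bigl(\delta\cdot\min\{\log(2\delta)\log m,\ \delta\log N,\ \log^2n\}\bigr).$$
*Also $\mathrm{rstr}(\mathcal I)=O(\delta\log N)$. Given $\mathcal I$ explicitly, a randomized polynomial-time algorithm finds, with high probability, an assignment whose stretch meets the displayed upper bound. It does not need to know $\delta$.*

**Proof:** The first inequality is Lemma 2, and the second holds by definition. Each induced instance has density at most $\delta$, and hence overlap constant at most $27\delta$. Theorem 1 now gives the upper bounds.

For the algorithm, observe that Lemmas 5–8 and the analysis of HALVE remain valid with any $g\ge\gamma$ in place of $\gamma$. If $g\ge27\delta$, a family satisfying (1) can be found by repeating the sampling of Lemma 4 and checking the two inequalities. The sampling in Lemma 5 can be checked in the same way.

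The vector $\mu$ in Lemma 7 is found by linear programming. Replace each maximum by a variable $z_{AB}\ge0$, with constraints $z_{AB}\ge1-\mu(e)$ for $e\in A\cap B$. Lemma 8 takes $O(\kappa)$ steps. The iterations of Lemma 5 and the levels of HALVE each halve a volume bound, so their numbers are polynomial in the input length.

Since $\delta\le m$, some power of two $g\le54m$ lies in $[27\delta,54\delta]$. Try all powers of two up to $54m$, abandoning a run if a required inequality cannot be met within polynomially many trials. Compute the stretch of each completed assignment by Lemma 1 and return the best. □

**Corollary 1.** *A class closed under taking induced instances has stretch $(\log n)^{O(1)}$ if and only if its vertex cover instances do.*

### 4.2 Lower bounds

**Theorem 3.** *For all integers $k\ge2$ and $h\ge1$, there is a unit-cost instance with $m=k2^h$ sets, density $\max\{1,(k-1)/2\}$, and $\mathrm{rstr}\ge(k-1)h/4$.*

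**Proof:** The sets are the pairs $(\ell,i)$ with $\ell\in\{0,1\}^h$ and *color* $i\in[k]$. The elements are the pairs $(u,\{i,j\})$, where $u$ is a binary string of length less than $h$ and $i\ne j$. Such an element lies in the sets of color $i$ or $j$ whose string begins with $u$.

Fix a family $Z$ with $z_i$ members of color $i$. For fixed $\{i,j\}$, the families of sets containing the elements $(u,\{i,j\})$ are pairwise nested or disjoint. The Delaunay edges they witness therefore form a matching, with at most $(z_i+z_j)/2$ edges. Summing over pairs of colors gives at most $(k-1)|Z|/2$ edges. The $k$ sets with one common string attain this bound.

Now fix an assignment. Call $(u,\{i,j\})$ *foreign* to $(\ell,i)$ if it is assigned to a set $(\ell',j)$ such that the longest common prefix of $\ell$ and $\ell'$ is exactly $u$. Elements foreign to a set belong to that set. They also have distinct images, since the image determines $j$ and $u$.

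Each element $(u,\{i,j\})$ is foreign to exactly $2^{h-|u|-1}$ sets. So the average load is at least
$$\frac{\binom k2\,h\,2^{h-1}}{k2^h}=\frac{(k-1)h}{4}.$$
This holds for every assignment, and hence for every distribution. □

For $h\ge\log k$, the bound is $\Omega(\delta\log m)$, and so also $\Omega(\gamma\log m)$. Thus our upper bounds for random assignments are tight, and the first deterministic bound of Theorem 2 is tight up to the factor $\log(2\delta)$.

The square root in Theorem 1 is also needed. Take a $q\times q$ grid, one set for each cell, and $q^2$ sets for each row and for each column, all of unit cost. For every row set and column set, create an element lying in these two sets and in the set of the cell where they cross. Assigning each element to its cell gives stretch at most $q$.

Now let $\lambda=1/(4q)$ on row and column sets and zero on cells, so that $\mathrm{vol}(\lambda)=q^2/2$. Any family $Y$ of at most $q^2/2$ sets omits at least half the cells, and at least half the sets of each row and each column. Hence $Q_Y(\lambda)\ge q^4/64$, and $\gamma\ge q^2/32$.

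## 5 Special set systems

### 5.1 Geometric covering and hitting

A family of *pseudo-disks* consists of closed Jordan regions whose boundaries meet pairwise at most twice. Keszegh [16] proved the following. Let $\mathcal B$ and $\mathcal F$ be finite families of pseudo-disks, and join two members of $\mathcal B$ when some member of $\mathcal F$ meets these two and no others. Then the resulting graph is planar.

Either family may be a set of points, since points can be replaced by sufficiently small disks. With unit costs, each problem below therefore has $\delta\le3$.

**Corollary 2.** *With unit costs, an assignment of stretch $O(\log N)$ can be found in randomized polynomial time for covering points by pseudo-disks, hitting pseudo-disks by given points, and dominating set in pseudo-disk intersection graphs.*

The same holds for every unit-cost class of linear shallow-cell complexity, such as halfspaces in $\mathbb R^3$ [4], because Delaunay edges are cells of depth two. For hitting disks, the possible requests need not be listed in advance: disks cut out only $O(m^3)$ subsets of $m$ points, and we can include them all.

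The logarithm is necessary. For $k=2$, the instance of Theorem 3 asks to hit intervals by the points $1,\dots,m$, and intervals on a line are traces of disks. The same instance is a covering problem for pseudo-disks. Represent the interval $[a,b]$ by the point $(a,b)$, and the number $p$ by the square $[p-m,p]\times[p,p+m]$.

Some restriction on costs is also necessary. Take $q^2$ points, each in its own small disk of cost 1, and all in one disk of cost $q$. This is a vertex cover instance with $\delta\ge q/2$, so its stretch is at least $\sqrt n/2$.

### 5.2 Sparse partitions of minor-free graphs

A $(\sigma,\tau)$-*partition scheme* [15] provides, for each $r>0$, a partition into parts of diameter at most $\sigma r$ such that every ball $B_r(u)$ meets at most $\tau$ parts. Distances are measured in the whole space.

**Corollary 3.** *Let $G=(V,E)$ be a connected $K_h$-minor-free graph with positive edge lengths. One can choose a representative $\varphi(x,r)\in B_r(x)$ for every ball so that the balls containing any given vertex, over all radii together, have at most $\tau=O(h\log^{3/2}h\log|V|)$ distinct representatives. In particular, $G$ has a $(2,\tau)$-partition scheme.*

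**Proof:** Let the elements be the distinct balls. Let each vertex be a unit-cost set, containing the balls in which it lies.

Fix a nonempty $Z\subseteq V$. Give each vertex to its nearest member of $Z$, breaking ties by a fixed order. The resulting Voronoi cells are connected.

Suppose $B_r(x)\cap Z=\{a,b\}$, with $x$ in the cell of $a$. If $y$ lies on a shortest path from $x$ to $b$ and belongs to the cell of $s$, then
$$d(x,s)\le d(x,y)+d(y,s)\le d(x,y)+d(y,b)\le r .$$
So $s\in\{a,b\}$. The path therefore passes directly from the cell of $a$ to the cell of $b$.

It follows that $\mathrm{Del}(Z)$ is a minor of $G$. A $K_h$-minor-free graph has average degree $O(h\sqrt{\log h})$ [17, 20], so $\delta=O(h\sqrt{\log h})$. Theorem 2 and Lemma 1 now supply $\varphi$.

For a fixed $r$, group the vertices $x$ by $\varphi(x,r)$. Each part has diameter at most $2r$. If $x\in B_r(u)$ then $u\in B_r(x)$, so $B_r(u)$ meets at most $\tau$ parts. □

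For $\sigma<2$, a star with unit edges forces $\tau\ge|V|-1$ at $r=1$. Corollary 3 is incomparable with the sparse covers of Conroy and Filtser [8], which have overlap $O(h^4/\varepsilon^2)$, independent of $|V|$, at diameter $(8+\varepsilon)r$.

## 6 The worst case

When $\delta$ is near $\sqrt n$, a direct algorithm removes all logarithms. Let $U_k$ consist of the elements whose cheapest set has cost in $[2^k,2^{k+1})$, and let $n_k=|U_k|$.

> **Algorithm 2** THRESHOLD
>
> For each nonempty class $U_k$:
> 1. While some set $B$ contains at least $\dfrac{c_B\,n_k}{2^k\sqrt n}$ unassigned elements of $U_k$, assign all of them to $B$.
> 2. Assign each remaining element of $U_k$ to its cheapest set.

**Theorem 4.** *THRESHOLD runs in polynomial time and has stretch at most $4\sqrt n$ on every instance.*

**Proof:** A set chosen in step 1 for class $k$ costs at most $2^k\sqrt n/n_k$ per element assigned to it. These sets therefore cost at most $2^k\sqrt n$ in total.

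Fix $B\in\mathcal C$. It meets $U_k$ only if $2^k\le c_B$. So step 1 contributes at most $\sum_{2^k\le c_B}2^k\sqrt n\le2\sqrt n\,c_B$ to $c(f(B))$.

Fewer than $c_Bn_k/(2^k\sqrt n)$ elements of $B\cap U_k$ reach step 2, and each costs less than $2^{k+1}$. So step 2 contributes at most $\sum_k2c_Bn_k/\sqrt n=2\sqrt n\,c_B$. Lemma 1 completes the proof. □

Ezra et al. [11, Lemmas 1.1 and 2.2] showed that a general stretch bound $\alpha$ for USC yields a $2\alpha$-competitive non-clairvoyant algorithm for joint replenishment with monotone subadditive service costs. Their reduction takes exponential time.

**Corollary 4.** *Non-clairvoyant subadditive joint replenishment with $n$ request types has a deterministic $8\sqrt n$-competitive algorithm, with no restriction on running time.*

This matches the known $\Omega(\sqrt n)$ lower bound (see [11]).

## 7 Open Problems

- *The last factor.* Does every instance have a single assignment of stretch $O(\delta\log m)$? Random assignments achieve this bound, and Theorem 3 rules out anything better.
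- *Constant stretch.* Bounded density is necessary for a class closed under deletions to have constant stretch. By Theorem 3 it is not sufficient. Which further structures must be excluded?
- *Other universal problems.* In facility location and network design, a request may need several resources. Is there a similarly small family of obstructions for these problems?
- *Deterministic construction.* Can the assignments of Theorem 2 be found in deterministic polynomial time?
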